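# A short derivation of the normal scale bandwidth matrix for multivariate kernel density derivative estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chacón, Duong and Wand gave a closed form for the bandwidth matrix that minimizes the asymptotic mean integrated squared error (AMISE) when the $r$th derivative of a $d$-variate normal density is estimated with the normal kernel. We give a short proof of their theorem, for all $d$ and $r$ and every positive definite variance matrix. By Plancherel's identity and polar coordinates, the AMISE is an integral over directions of one function of a scalar variable, and a multiple of the variance matrix minimizes the integrand in every direction at once. No symmetrizer matrices or moment recursions are needed, and the minimizer is shown to be unique among all positive definite matrices. The underlying AMISE expansion is also proved, for symmetric probability kernels with variance proportional to the identity, under square integrability conditions on the derivatives of the kernel and the density. For a normal density and kernel, the same argument shows that the exact mean integrated squared error is uniquely minimized by a multiple of the variance matrix.

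*Keywords:* asymptotic mean integrated squared error, characteristic function, normal scale rule, polar coordinates, unconstrained bandwidth matrices.

## 1 Introduction

A kernel estimate of the gradient or curvature of a multivariate density depends on a bandwidth matrix, which sets both the amount and the orientation of the smoothing. The simplest way to choose it is to use the matrix that would be asymptotically optimal if the data were normal. For the density itself, this normal scale rule is described by Wand and Jones (1995). Its extension to derivatives of any order is due to Chacón, Duong and Wand (2009, 2011), henceforth CDW. They expand the mean integrated squared error (MISE) for an unconstrained bandwidth matrix (their Theorem 2), and then evaluate and minimize the leading term for a normal density and kernel (their Theorem 6). The latter is the main theorem considered here. Theorem numbers, and our comments on proofs, refer to the 2009 version.

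The original proof writes the integrated derivatives of the normal density in terms of symmetrizer matrices, and converts these into moments of quadratic forms using results of Holmquist (1996a,b). It then obtains the constant in the bandwidth from a recursion for joint moments, derived by differentiating a moment generating function. The minimization is carried out only over multiples of the variance matrix. The later work of Chacón and Duong (2013, 2015) uses the same matrix calculus, and we know of no simpler proof in the literature.

We work with characteristic functions, a method that goes back to Watson and Leadbetter (1963). The whole array of $r$th order derivatives then contributes only the weight $\|\boldsymbol t\|^{2r}$. The step that we believe to be new is to minimize separately along each ray from the origin in frequency space. In the normal case every ray poses the same one-variable problem, and a single matrix solves all of them.

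In Section 2 we state the general expansion of the MISE. Section 3 contains the main theorem and its analogue for the exact MISE, and Section 4 compares the two proofs. The proofs are in the Appendix, and they use no result from CDW.

## 2 Kernel density derivative estimation

We keep the notation of CDW. Fix integers $d\ge1$ and $r\ge0$, and let $\mathcal F$ be the class of symmetric positive definite $d\times d$ matrices. The vector $\mathsf D^{\otimes r}g$ lists the $d^r$ partial derivatives of order $r$ of $g$, arranged as the $r$th Kronecker power of the gradient operator. The operator vec stacks the columns of a matrix. For a vector function $\boldsymbol g$, put $\mathbf R(\boldsymbol g)=\int \boldsymbol g(\boldsymbol x)\boldsymbol g(\boldsymbol x)^Td\boldsymbol x$.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent with density $f$ on $\mathbb R^d$. For a kernel $K$ and $\mathbf H\in\mathcal F$, let

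$$\hat f(\boldsymbol x;\mathbf H)=n^{-1}\sum_{j=1}^nK_{\mathbf H}(\boldsymbol x-\mathbf X_j),\qquad K_{\mathbf H}(\boldsymbol x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}\boldsymbol x).$$

The error of $\mathsf D^{\otimes r}\hat f$ as an estimator of $\mathsf D^{\otimes r}f$ is

$$\mathrm{MISE}(\mathbf H)=\mathbb E\int\|\mathsf D^{\otimes r}\hat f(\boldsymbol x;\mathbf H)-\mathsf D^{\otimes r}f(\boldsymbol x)\|^2d\boldsymbol x,$$

and the approximation introduced by CDW is

$$\begin{aligned}\mathrm{AMISE}(\mathbf H)={}&n^{-1}|\mathbf H|^{-1/2}\operatorname{tr}\big\{(\mathbf H^{-1})^{\otimes r}\mathbf R(\mathsf D^{\otimes r}K)\big\}\\&+\tfrac14m_2(K)^2\operatorname{tr}\big\{(\mathbf I_{d^r}\otimes\operatorname{vec}^T\mathbf H)\,\mathbf R(\mathsf D^{\otimes(r+2)}f)\,(\mathbf I_{d^r}\otimes\operatorname{vec}\mathbf H)\big\}.\end{aligned}\tag{1}$$

We use the following assumptions.

**(A1)** $\mathbf H=\mathbf H_n\in\mathcal F$, and $\mathbf H\to0$ as $n\to\infty$.

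**(A2)** The density $f$ has square integrable partial derivatives of orders $r$ and $r+2$.

**(A3)** $K$ is a probability density with $K(-\boldsymbol x)=K(\boldsymbol x)$ and $\int\boldsymbol x\boldsymbol x^TK(\boldsymbol x)d\boldsymbol x=m_2(K)\mathbf I_d$, where $m_2(K)<\infty$. It has square integrable partial derivatives of order $r$.

Derivatives are taken in the weak sense, which includes the classical case (see Section A.1.3). These assumptions are therefore implied by those of CDW.

**Theorem 1.** *Under (A1)–(A3),*

$$0\le\mathrm{AMISE}(\mathbf H)-\mathrm{MISE}(\mathbf H)\le n^{-1}\operatorname{tr}\mathbf R(\mathsf D^{\otimes r}f)+o(\operatorname{tr}^2\mathbf H).$$

*In particular,* $\mathrm{MISE}(\mathbf H)=\mathrm{AMISE}(\mathbf H)+o\big(n^{-1}|\mathbf H|^{-1/2}\operatorname{tr}^r(\mathbf H^{-1})+\operatorname{tr}^2\mathbf H\big)$.

The optimal rates follow from (1) by rescaling.

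**Corollary 1.** *Under (A2) and (A3), the AMISE attains its minimum over $\mathcal F$. The entries of any minimizer are $O(n^{-2/(d+2r+4)})$, and the minimum is a constant multiple of $n^{-4/(d+2r+4)}$.*

These statements contain Theorems 2 and 3 of CDW. We claim no novelty for the Fourier method behind them. Cline (1988) uses it for multivariate densities, Wu (1997) and Glad, Hjort and Ushakov (2026) for univariate derivatives, and Long, El Karoui and Rice (2014) with full bandwidth matrices in a measurement error model. For univariate densities, upper bounds on the MISE of this kind appear in Marron and Wand (1992) and Hjort and Ushakov (2026). Kabgani and Lotfian (2026) treat weak derivatives for $r=0$ and a scalar bandwidth.

## 3 Normal densities

Let $\phi$ be the standard $d$-variate normal density, and let $\boldsymbol z$ be a random vector with this density. For $\mathbf A,\mathbf B\in\mathcal F$, write

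$$\mu_{r,s}(\mathbf A,\mathbf B)=\mathbb E\big[(\boldsymbol z^T\mathbf A^{-1}\boldsymbol z)^r(\boldsymbol z^T\mathbf B^{-1}\boldsymbol z)^s\big],\qquad\mu_r(\mathbf A)=\mathbb E\big[(\boldsymbol z^T\mathbf A^{-1}\boldsymbol z)^r\big].$$

The main result is Theorem 6 of CDW, with uniqueness added.

**Theorem 2.** *Let $K=\phi$, and let $f$ be a normal density with any mean and with variance $\mathbf\Sigma\in\mathcal F$. For every $n\ge1$ and $\mathbf H\in\mathcal F$,*

$$\mathrm{AMISE}(\mathbf H)=2^{-(d+r)}\pi^{-d/2}\Big\{n^{-1}|\mathbf H|^{-1/2}\mu_r(\mathbf H)+\tfrac1{16}|\mathbf\Sigma|^{-1/2}\mu_{r,2}(\mathbf\Sigma,\mathbf\Sigma^{1/2}\mathbf H^{-1}\mathbf\Sigma^{1/2})\Big\}.\tag{2}$$

*This function has exactly one minimizer in $\mathcal F$, namely*

$$\mathbf H_{\mathrm{AMISE}}=\left(\frac4{d+2r+2}\right)^{2/(d+2r+4)}\mathbf\Sigma\,n^{-2/(d+2r+4)}.\tag{3}$$

CDW also give a formula for the exact MISE in this setting (their Theorem 5), without determining its minimizer. The proof of Theorem 2 reduces that problem to one scalar equation.

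**Corollary 2.** *Let $K$ and $f$ be as in Theorem 2, and put $p=d/2+r$. For every $n\ge1$, the MISE has exactly one minimizer in $\mathcal F$. It is $c_*\mathbf\Sigma$, where $c_*$ is the unique positive solution of*

$$\frac1n\left(\frac{2+x}{2x}\right)^{p+1}+\left(1-\frac1n\right)\left(\frac{2+x}{2+2x}\right)^{p+1}=1.\tag{4}$$

For a normal density and kernel, the matrix (3) thus has the optimal shape at every sample size. Only its scalar factor is an approximation.

## 4 Discussion

In the proof of Theorem 2, two linear changes of variable replace the symmetrizer calculations of CDW (their Lemma 3 and the results quoted for it). The identity $\Gamma(p+2)=p(p+1)\Gamma(p)$ replaces their Lemma 4, Theorem 9 and Corollary 7. The last of these could also be deduced from the classical independence of the length and direction of a standard normal vector, which is the probabilistic form of our radial integration. That shortcut alone would leave the symmetrizer calculations in place, and would still compare only multiples of $\mathbf\Sigma$.

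The comparison with other matrices needs an argument. For $r\ge1$ a linear transformation of the data changes the norm in which derivatives are measured, so sphering does not reduce the problem to $\mathbf\Sigma=\mathbf I_d$. Minimizing one direction at a time gives the shape of the optimal matrix, its constant and its uniqueness in a single step. It also explains why $d$ and $r$ enter the constant only through $d+2r$: the volume element and the derivative weight combine into the radial factor $\rho^{d+2r-1}$.

## A Appendix: Proofs

### A.1 Proof of the results in Section 2

Write $\tilde g(\boldsymbol t)=\int e^{i\boldsymbol t^T\boldsymbol x}g(\boldsymbol x)d\boldsymbol x$ for the Fourier transform, extended as usual to square integrable functions. Plancherel's identity states that $\int|g|^2=(2\pi)^{-d}\int|\tilde g|^2$. Put

$$d\nu(\boldsymbol t)=(2\pi)^{-d}\|\boldsymbol t\|^{2r}d\boldsymbol t,\qquad\kappa(\boldsymbol t)=\tilde K(\mathbf H^{1/2}\boldsymbol t),\qquad q(\boldsymbol t)=\tfrac12m_2(K)\,\boldsymbol t^T\mathbf H\boldsymbol t.$$

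The function $\kappa$ is the transform of $K_{\mathbf H}$. By (A3) it is real and $|\kappa|\le1$.

**Lemma 1.** *Under (A2) and (A3), for every $n\ge1$ and $\mathbf H\in\mathcal F$,*

$$\mathrm{MISE}(\mathbf H)=\int\big\{n^{-1}\kappa^2(1-|\tilde f|^2)+(1-\kappa)^2|\tilde f|^2\big\}d\nu,\tag{5}$$

$$\mathrm{AMISE}(\mathbf H)=\int\big\{n^{-1}\kappa^2+q^2|\tilde f|^2\big\}d\nu.\tag{6}$$

*Proof.* Let $g$ be integrable, with square integrable derivatives of order $r$. The transform of $\mathsf D^{\otimes r}g$ is $(-i\boldsymbol t)^{\otimes r}\tilde g$, and $\|\boldsymbol t^{\otimes r}\|=\|\boldsymbol t\|^r$. Hence

$$\int\|\mathsf D^{\otimes r}g\|^2d\boldsymbol x=\int|\tilde g|^2d\nu.\tag{7}$$

The transform of $\hat f$ is $\kappa(\boldsymbol t)\,n^{-1}\sum_je^{i\boldsymbol t^T\mathbf X_j}$, which has mean $\kappa\tilde f$ and variance $n^{-1}\kappa^2(1-|\tilde f|^2)$. Applying (7) to $\hat f-f$ and taking expectations gives (5).

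For a constant matrix $\mathbf A$ we have $\operatorname{tr}\{\mathbf A\mathbf R(\boldsymbol g)\mathbf A^T\}=\int\|\mathbf A\boldsymbol g\|^2d\boldsymbol x$. By the chain rule, $\mathsf D^{\otimes r}K_{\mathbf H}(\boldsymbol x)=|\mathbf H|^{-1/2}(\mathbf H^{-1/2})^{\otimes r}(\mathsf D^{\otimes r}K)(\mathbf H^{-1/2}\boldsymbol x)$. So (1) reads

$$\mathrm{AMISE}(\mathbf H)=n^{-1}\int\|\mathsf D^{\otimes r}K_{\mathbf H}\|^2d\boldsymbol x+\int\big\|\tfrac12m_2(K)(\mathbf I_{d^r}\otimes\operatorname{vec}^T\mathbf H)\mathsf D^{\otimes(r+2)}f\big\|^2d\boldsymbol x.$$

Since $(\operatorname{vec}^T\mathbf H)\boldsymbol t^{\otimes2}=\boldsymbol t^T\mathbf H\boldsymbol t$, the functions inside the two norms have transforms $(-i\boldsymbol t)^{\otimes r}\kappa$ and $-(-i\boldsymbol t)^{\otimes r}q\tilde f$. Plancherel's identity gives (6). □

#### A.1.1 Proof of Theorem 1

*Proof.* Subtracting (5) from (6),

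$$\mathrm{AMISE}(\mathbf H)-\mathrm{MISE}(\mathbf H)=n^{-1}\int\kappa^2|\tilde f|^2d\nu+\int\{q^2-(1-\kappa)^2\}|\tilde f|^2d\nu.$$

By (7), the first term lies between $0$ and $n^{-1}\operatorname{tr}\mathbf R(\mathsf D^{\otimes r}f)$. For the second, define $w$ by $w(\mathbf 0)=1$ and

$$\tfrac12m_2(K)\|\boldsymbol s\|^2w(\boldsymbol s)=1-\tilde K(\boldsymbol s)=\int\{1-\cos(\boldsymbol s^T\boldsymbol x)\}K(\boldsymbol x)d\boldsymbol x.$$

Then $0\le w\le1$, because $0\le1-\cos y\le y^2/2$. Also $w(\boldsymbol s)\to1$ as $\boldsymbol s\to\mathbf 0$, because $\tilde K$ is twice continuously differentiable, with zero gradient and Hessian $-m_2(K)\mathbf I_d$ at the origin.

Now $1-\kappa(\boldsymbol t)=q(\boldsymbol t)w(\mathbf H^{1/2}\boldsymbol t)$ and $\boldsymbol t^T\mathbf H\boldsymbol t\le\|\boldsymbol t\|^2\operatorname{tr}\mathbf H$. The second term therefore lies between $0$ and

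$$\tfrac14m_2(K)^2\operatorname{tr}^2\mathbf H\int\{1-w(\mathbf H^{1/2}\boldsymbol t)^2\}\,\|\boldsymbol t\|^4|\tilde f(\boldsymbol t)|^2d\nu(\boldsymbol t).$$

As $\mathbf H\to0$, this integral tends to zero by dominated convergence, since $\int\|\boldsymbol t\|^4|\tilde f|^2d\nu=\int\|\mathsf D^{\otimes(r+2)}f\|^2d\boldsymbol x<\infty$. The last assertion of the theorem holds because $|\mathbf H|^{-1/2}\operatorname{tr}^r(\mathbf H^{-1})\to\infty$. □

#### A.1.2 Proof of Corollary 1

*Proof.* Write (1) as $n^{-1}V(\mathbf H)+B(\mathbf H)$. The functions $V$ and $B$ are continuous on $\mathcal F$ and homogeneous of degrees $-(d+2r)/2$ and $2$, so

$$\mathrm{AMISE}(n^{-2/(d+2r+4)}\mathbf G)=n^{-4/(d+2r+4)}\{V(\mathbf G)+B(\mathbf G)\}.$$

It is therefore enough to show that the sublevel sets of $V+B$ in $\mathcal F$ are compact.

By (6), $B$ is a positive definite quadratic form on the symmetric matrices, since $m_2(K)>0$ and $\tilde f\ne0$ near the origin. Thus $\mathbf G$ is bounded on each sublevel set. Moreover,

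$$V(\mathbf G)\ge|\mathbf G|^{-1/2}(\operatorname{tr}\mathbf G)^{-r}\operatorname{tr}\mathbf R(\mathsf D^{\otimes r}K),$$

and the last factor is positive by (7). Thus $|\mathbf G|$ is bounded away from zero on each sublevel set, and compactness follows. □

#### A.1.3 A remark on the assumptions

Classical derivatives of order $k$ that exist everywhere and are square integrable are also weak derivatives. For $C^k$ functions this is integration by parts, which covers the normal case and all the densities allowed by CDW. Their kernel need not be $C^r$, so we recall the standard argument for the general case.

Suppose that the first partial derivatives of $g$ exist everywhere and are locally integrable. An everywhere differentiable function on a compact interval is the integral of its derivative whenever that derivative is integrable (Rudin, 1987, Theorem 7.21). This applies to $g$ on almost every line parallel to an axis. Joining pairs of points of a cube $Q$ by $d$ segments parallel to the axes gives $\iint_{Q\times Q}|g(\boldsymbol x)-g(\boldsymbol y)|\,d\boldsymbol x\,d\boldsymbol y<\infty$, so $g$ is locally integrable. Integration by parts along the lines then shows that its classical first derivatives are weak derivatives. Apply this in turn to the derivatives of orders $k-1,\dots,0$.

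### A.2 Proof of the results in Section 3

#### A.2.1 Proof of Theorem 2

*Proof.* Here $m_2(K)=1$, $\kappa(\boldsymbol t)=e^{-\boldsymbol t^T\mathbf H\boldsymbol t/2}$ and $|\tilde f(\boldsymbol t)|^2=e^{-\boldsymbol t^T\mathbf\Sigma\boldsymbol t}$. So (6) becomes

$$\mathrm{AMISE}(\mathbf H)=\int\Big\{n^{-1}e^{-\boldsymbol t^T\mathbf H\boldsymbol t}+\tfrac14(\boldsymbol t^T\mathbf H\boldsymbol t)^2e^{-\boldsymbol t^T\mathbf\Sigma\boldsymbol t}\Big\}d\nu(\boldsymbol t).\tag{8}$$

For $\mathbf A\in\mathcal F$, the substitution $\boldsymbol t=(2\mathbf A)^{-1/2}\boldsymbol z$ gives

$$e^{-\boldsymbol t^T\mathbf A\boldsymbol t}d\nu(\boldsymbol t)=2^{-(d+r)}\pi^{-d/2}|\mathbf A|^{-1/2}(\boldsymbol z^T\mathbf A^{-1}\boldsymbol z)^r\phi(\boldsymbol z)d\boldsymbol z.$$

Take $\mathbf A=\mathbf H$ in the first term of (8). Take $\mathbf A=\mathbf\Sigma$ in the second, where $\boldsymbol t^T\mathbf H\boldsymbol t=\frac12\boldsymbol z^T\mathbf\Sigma^{-1/2}\mathbf H\mathbf\Sigma^{-1/2}\boldsymbol z$. This proves (2).

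To minimize (8), write $\boldsymbol t=\rho\boldsymbol u$, with $\rho>0$ and $\boldsymbol u$ on the unit sphere $S$. With $p=d/2+r$ we have $d\nu=(2\pi)^{-d}\rho^{2p-1}d\rho\,d\boldsymbol u$, where $d\boldsymbol u$ is surface measure (counting measure if $d=1$). Integrate out $\rho$ using

$$\int_0^\infty\rho^{2s-1}e^{-a\rho^2}d\rho=\tfrac12\Gamma(s)a^{-s}\qquad(a,s>0),\tag{9}$$

with $s=p$ in the first term and $s=p+2$ in the second. Since $\Gamma(p+2)=p(p+1)\Gamma(p)$, the result is

$$\mathrm{AMISE}(\mathbf H)=\frac{\Gamma(p)}{2(2\pi)^d}\int_S\psi\!\left(\frac{\boldsymbol u^T\mathbf H\boldsymbol u}{\boldsymbol u^T\mathbf\Sigma\boldsymbol u}\right)\frac{d\boldsymbol u}{(\boldsymbol u^T\mathbf\Sigma\boldsymbol u)^p},\qquad\psi(x)=\frac1{nx^p}+\frac{p(p+1)}4x^2.\tag{10}$$

The derivative $\psi'(x)=px^{-p-1}\{\frac12(p+1)x^{p+2}-n^{-1}\}$ changes sign once on $(0,\infty)$, from negative to positive. So $\psi$ has the unique minimizer

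$$c=\left(\frac2{(p+1)n}\right)^{1/(p+2)}=\left(\frac4{(d+2r+2)n}\right)^{2/(d+2r+4)}.$$

The matrix $\mathbf H=c\mathbf\Sigma$ therefore minimizes the integrand in (10) at every $\boldsymbol u$, and hence minimizes the integral. The integrand is continuous in $\boldsymbol u$, so any minimizer satisfies $\boldsymbol u^T\mathbf H\boldsymbol u=c\,\boldsymbol u^T\mathbf\Sigma\boldsymbol u$ throughout $S$. For symmetric matrices this means $\mathbf H=c\mathbf\Sigma$, which is (3). □

#### A.2.2 Proof of Corollary 2

*Proof.* The integrand of (5) is now

$$e^{-\boldsymbol t^T\mathbf\Sigma\boldsymbol t}+n^{-1}e^{-\boldsymbol t^T\mathbf H\boldsymbol t}+(1-n^{-1})e^{-\boldsymbol t^T(\mathbf\Sigma+\mathbf H)\boldsymbol t}-2e^{-\boldsymbol t^T(\mathbf\Sigma+\mathbf H/2)\boldsymbol t}.$$

By (9), $\mathrm{MISE}(\mathbf H)$ is given by the expression in (10) with $\psi$ replaced by

$$\Psi(x)=1+n^{-1}x^{-p}+(1-n^{-1})(1+x)^{-p}-2(1+x/2)^{-p}.$$

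Let $L(x)$ be the left side of (4). Then $\Psi'(x)=p(1+x/2)^{-p-1}\{1-L(x)\}$. On $(0,\infty)$, $L$ decreases strictly from $\infty$ to $2^{-p-1}<1$. Thus (4) has exactly one positive solution $c_*$, and it is the unique minimizer of $\Psi$. The last paragraph of the preceding proof now applies with $c_*$ in place of $c$. □

## References

Chacón, J.E. and Duong, T. (2013) Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. *Electron. J. Stat.* **7**, 499–532.

Chacón, J.E. and Duong, T. (2015) Efficient recursive algorithms for functionals based on higher order derivatives of the multivariate Gaussian density. *Stat. Comput.* **25**, 959–974.

Chacón, J.E., Duong, T. and Wand, M.P. (2009) Asymptotics for general multivariate kernel density derivative estimators. Working Paper 08-09, Centre for Statistical and Survey Methodology, University of Wollongong.

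Chacón, J.E., Duong, T. and Wand, M.P. (2011) Asymptotics for general multivariate kernel density derivative estimators. *Statistica Sinica* **21**, 807–840.

Cline, D.B.H. (1988) Admissible kernel estimators of a multivariate density. *Ann. Statist.* **16**, 1421–1427.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2026) Density estimation using the sinc kernel. arXiv:2605.07967.

Hjort, N.L. and Ushakov, N.G. (2026) Upper bounds for the I-MSE and max-MSE of kernel density estimators. arXiv:2602.20815.

Holmquist, B. (1996a) The $d$-variate vector Hermite polynomial of order $k$. *Linear Algebra Appl.* **237/238**, 155–190.

Holmquist, B. (1996b) Expectations of products of quadratic forms in normal variables. *Stochastic Anal. Appl.* **14**, 149–164.

Kabgani, A. and Lotfian, E. (2026) Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550.

Long, J.P., El Karoui, N. and Rice, J.A. (2014) Kernel density estimation with Berkson error. arXiv:1401.3362.

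Marron, J.S. and Wand, M.P. (1992) Exact mean integrated squared error. *Ann. Statist.* **20**, 712–736.

Rudin, W. (1987) *Real and Complex Analysis*, 3rd edition. New York, McGraw-Hill.

Wand, M.P. and Jones, M.C. (1995) *Kernel Smoothing*. London, Chapman & Hall.

Watson, G.S. and Leadbetter, M.R. (1963) On the estimation of the probability density, I. *Ann. Math. Statist.* **34**, 480–491.

Wu, T.-J. (1997) Root $n$ bandwidth selectors for kernel estimation of density derivatives. *J. Amer. Statist. Assoc.* **92**, 536–547.
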